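# Asymptotic Properties for Cumulative Probability Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative probability model (CPM) estimates the transformation of a continuous outcome together with the regression coefficients. Li, Tian, Zeng and Shepherd (2022) obtained a root-$n$ Gaussian process limit and semiparametric efficiency when the outcome is censored at two bounds and the number $p$ of covariates is fixed. Here $p$ grows with the sample size $n$. All but a fixed number of the covariates are Gaussian and the error density is log-concave; no sparsity or penalty is used. We prove a root-$n$ Gaussian process limit for every limiting ratio $p/n$ below the threshold at which the estimate ceases to exist, whether or not the model is correct. The centering depends on $p/n$. For the probit, logit and complementary log-log links, it can be replaced by the true parameter if and only if $p=o(n^{1/2})$. We then show that refitting with added noise covariates and extrapolating removes the bias at no cost in asymptotic variance. This gives efficient estimates of the true coefficients and transformation for $p=O(n^{1-\varepsilon})$, for any $\varepsilon>0$.

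## 1 Introduction

Semiparametric transformation models allow a regression to be fit without first choosing a scale for the outcome. Zeng and Lin (2007) developed nonparametric maximum likelihood for such models with survival data. Liu et al. (2017) observed that, for continuous outcomes, the nonparametric maximum likelihood estimate (NPMLE) can be computed by ordinal regression with one category for each observed value. Li et al. (2022) supplied large-sample theory for this procedure after censoring the outcome at fixed bounds $L<U$. They proved consistency, weak convergence to a Gaussian process, and efficiency, for a correct model with a fixed number of bounded covariates.

Maximum likelihood behaves differently when $p$ is comparable to $n$. With Gaussian covariates, its limit is described by a system of nonlinear equations in robust regression (El Karoui et al., 2013) and logistic regression (Sur and Candès, 2019), and its existence undergoes a phase transition (Candès and Sur, 2020; Koriyama and Bellec, 2025). For proportional hazards models, Coolen et al. (2017) and Massa et al. (2024) derived limiting equations by the replica method. Zhang et al. (2022) studied the partial likelihood under a convergence assumption, and Massa (2025) treated a hazard with finitely many parameters. These results give limits in probability and normal limits for individual coefficients. Louart (2026) proved normality of linear functionals of quadratically penalized estimates about their means. None of them describes an estimated transformation to order $n^{-1/2}$, which is the content of the main theorem of Li et al. (2022).

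In this paper we extend that theorem to every limiting ratio $p/n$ below the existence threshold. The threshold and the limiting equations are adaptations of the work just cited, and we use them as preliminaries. Our contributions are the functional central limit theorem and two consequences. First, the fixed-dimensional conclusion holds exactly when $p=o(n^{1/2})$; Mammen (1996) found the same boundary for residual processes in linear models. Second, a combination of finitely many ordinary CPM fits restores that conclusion, including efficiency, for $p=O(n^{1-\varepsilon})$.

## 2 Method

### 2.1 Cumulative Probability Models on Censored Data

Let $(Y_i,Z_i)$, $i=1,\ldots,n$, be i.i.d., where $Z\in\mathbb R^p$ contains no intercept. For a known distribution function $G$ with density $g$, the CPM is

$$P(Y\le y\mid Z)=G\{A(y)-\beta^TZ\},\qquad L\le y\le U. \tag{1}$$

Let $\Delta$ be $-$, $0$ or $+$ according as $Y\le L$, $L<Y<U$ or $Y\ge U$, and let $\pi_-,\pi_0,\pi_+$ be the probabilities of these events. As in Li et al. (2022), the NPMLE $(\widehat\beta,\widehat A)$ maximizes

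$$\prod_{\Delta_i=-}G\{A(L)-\beta^TZ_i\}\prod_{\Delta_i=0}\big[G\{A(Y_i)-\beta^TZ_i\}-G\{A(Y_i-)-\beta^TZ_i\}\big]\prod_{\Delta_i=+}\big[1-G\{A(U)-\beta^TZ_i\}\big] \tag{2}$$

over all $\beta$ and all non-decreasing step functions $A$ with jumps at the uncensored outcomes.

Put $T(y)=P(Y\le y\mid L<Y<U)$ and $T=T(Y)$. When $Y$ has no atom in $(L,U)$, $T$ equals $0$ on $\{\Delta=-\}$, equals $1$ on $\{\Delta=+\}$, and is otherwise uniform on $(0,1)$. Almost surely $\widehat A(y)=\widehat a\{T(y)\}$ for a step function $\widehat a$ on $[0,1]$. We state the results for $\widehat a$; they transfer to $\widehat A$ by this substitution.

### 2.2 Cumulative Probability Models with Many Covariates

We consider designs that, after an invertible linear change of coordinates, have the form $Z=(V,X)$. Here $V\in\mathbb R^d$ has fixed dimension and $X\in\mathbb R^q$ is standard normal and independent of $(Y,V)$. The NPMLE is equivariant, so the change of coordinates may depend on $n$ and need not be known. Section 3 shows that this covers correlated Gaussian covariates whose coefficients are all non-zero. Write $\beta=(b,\gamma)$ correspondingly, and put

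$$\theta=(a,b),\qquad e_\theta=a(T)-b^TV.$$

We regard $a$ as an element of the space of bounded Borel functions on $[0,1]$ with the uniform norm.

**Limiting equations.** Let $\rho_-=-\log G$, $\rho_0=-\log g$ and $\rho_+=-\log(1-G)$. For $\lambda\ge0$, let $\psi_{\Delta,\lambda}(x)$ be the solution $\psi$ of $\psi=\rho_\Delta'(x-\lambda\psi)$. Let $\zeta\sim N(0,1)$ be independent of $(Y,V)$. Given $\theta$ and scalars $\sigma,\nu,\eta$, put

$$\lambda=\eta\sigma\nu,\qquad \psi=\psi_{\Delta,\lambda}(e_\theta-\sigma\zeta),\qquad \psi'=\psi_{\Delta,\lambda}'(e_\theta-\sigma\zeta).$$

For a law $\mathsf P$ of $(Y,V,\zeta)$, define $D(s)=\mathsf P\{\psi I(T\ge s,T>0)\}$ and define $\Psi(\theta,\sigma,\nu,\eta;\mathsf P)$ by

$$\begin{aligned}
\Psi_1(t)&=a(t)-a(0)-\int_0^t\frac{\mathsf P(\Delta=0,T\in ds)}{D(s)}+\mathsf P\psi,\qquad 0\le t\le1,\\
\Psi_2&=\mathsf P(\psi V),\qquad \Psi_3=\mathsf P(\nu\psi\zeta+\eta\zeta^2),\qquad \Psi_4=\mathsf P(\nu^2\psi^2-\zeta^2).
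\end{aligned} \tag{3}$$

A *solution at $\kappa$* is a zero of $\Psi$ under the true law, with $\eta=\kappa^{1/2}$, $\sigma\ge0$, $\nu>0$ and $\inf D>0$. Stein's identity gives $E\psi\zeta=-\sigma E\psi'$, so a solution satisfies

$$E\psi=0,\qquad E\psi V=0,\qquad a'=\pi_0/D,\qquad \lambda=\kappa/E\psi',\qquad \sigma^2=\kappa\omega^2, \tag{4}$$

where $\omega^2=E\psi^2/(E\psi')^2$.

With $K_-=[0,\infty)$, $K_0=\{0\}$ and $K_+=(-\infty,0]$, the existence threshold will be

$$\kappa^*=\inf\big\{E\,\mathrm{dist}^2(e_\theta-\zeta,K_\Delta):\ a\text{ non-decreasing},\ b\in\mathbb R^d\big\}.$$

The uncensored observations alone give $\kappa^*\ge\pi_0$, and $\theta=0$ gives $\kappa^*\le(1+\pi_0)/2$.

**Extrapolated estimates.** Fix $k\ge0$. For $j=0,\ldots,k$, append $jp$ simulated independent standard normal covariates to $Z$, maximize (2), and discard the coefficients of the appended covariates. Call the result $(\widehat\beta^{(j)},\widehat A^{(j)})$, and define

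$$(\widehat\beta^{[k]},\widehat A^{[k]})=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}(\widehat\beta^{(j)},\widehat A^{(j)}). \tag{5}$$

For $k=0$ this is the NPMLE. For $k=1$ it is twice the original fit minus a fit with twice as many covariates. The construction adapts the simulation-extrapolation idea of Cook and Stefanski (1994), with dimension in place of measurement error.

### 2.3 Asymptotic Results

**Condition 1.** The density $g$ is positive, $\rho_0$ is infinitely differentiable, and $\rho_0''>0$. For each $j\ge1$, $|\rho_0^{(j)}(x)|\le C_je^{C_j|x|}$ for some $C_j$.

**Condition 2.** The law of $(Y,V)$ does not depend on $n$, and $X\sim N(0,I_q)$ is independent of $(Y,V)$. Either $q=0$ for all $n$ or $q\to\infty$, and $q/n\to\kappa\in[0,1)$.

**Condition 3.** The probabilities $\pi_-,\pi_0,\pi_+$ are positive and $Y$ has no atom in $(L,U)$. For every $c$, $E(e^{c|V|}\mid T)$ is bounded. The matrix $E\{\mathrm{Cov}(V\mid T)I(\Delta=0)\}$ is non-singular.

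Condition 1 holds for the normal, logistic and extreme value distributions. In Condition 2, a fixed number of Gaussian covariates can be counted as part of $V$.

The conditions do not assume model (1). When we say that *the model holds*, we mean that (1) holds with $A$ finite and continuous and $A(L)<A(U)$. In that case Condition 3 follows if $\mathrm{Cov}(V)$ is non-singular and $Ee^{c|V|}<\infty$ for all $c$. Indeed, the law of $V$ given $T$ then has a positive, uniformly bounded density with respect to its marginal law.

Let $J$ be the derivative of $\Psi$ in $(\theta,\sigma,\nu)$ at a solution, $\Psi_\eta$ its derivative in $\eta$, and $J_0$ the derivative of $(\Psi_1,\Psi_2)$ in $\theta$. The following preliminary result identifies the centering and the range of $p/n$.

**Proposition 1.** *Assume Conditions 1–3.*

*(a) For each $\kappa\in[0,\kappa^*)$ there is a unique solution $(\theta_\kappa,\sigma_\kappa,\nu_\kappa)$. It is continuous in $\kappa$, and $J$ and $J_0$ are boundedly invertible. If the model holds, $\theta_0$ is the true parameter.*

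*(b) There are coefficients $\vartheta_1,\vartheta_2,\ldots$ such that, for every $k$, $\theta_\kappa=\theta_0+\sum_{j=1}^k\vartheta_j\kappa^j+O(\kappa^{k+1})$ as $\kappa\downarrow0$.*

*(c) If $\kappa>\kappa^*$, the probability that the NPMLE exists tends to zero.*

To describe the limit distribution, evaluate the following at the solution at $\kappa$:

$$\begin{aligned}
\phi_1(t)&=\psi\Big\{1+\int_0^{t\wedge T}\frac{\pi_0\,ds}{D(s)^2}\Big\}-\frac{I(\Delta=0,T\le t)}{D(T)},\qquad \phi_2=\psi V,\\
\phi_3&=\nu\psi\zeta+\eta\zeta^2,\qquad \phi_4=\nu^2\psi^2-\zeta^2,\qquad \phi_5=\phi_3+\nu\sigma\psi'-\eta.
\end{aligned}$$

Put $\phi=(\phi_1,\ldots,\phi_4)$ and $v=1-\lambda E\psi'^2/E\psi'$. Since $0\le\lambda\psi'<1$, we have $v>0$. Let $\mathbb G$ be the Brownian bridge for the law of $(Y,V,\zeta)$, and let $N$ be an independent standard normal variable.

**Theorem 1.** *Assume Conditions 1–3 and $\kappa<\kappa^*$. With probability tending to one the NPMLE exists and is unique. Moreover, $n^{1/2}(\widehat\theta-\theta_{q/n})$ converges weakly, in the uniform norm, to the $\theta$-component of*

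$$-J^{-1}\Big\{\mathbb G\phi+\tfrac12\big(v^{1/2}N-\mathbb G\phi_5\big)\Psi_\eta\Big\}. \tag{6}$$

*This is a tight, mean-zero Gaussian process with continuous paths.*

*If $q\to\infty$ and $w_n$ is a non-random $q\times r$ matrix with orthonormal columns, $r$ fixed, then jointly $n^{1/2}w_n^T\widehat\gamma$ converges to an independent $N(0,\omega^2I_r)$ vector.*

By integration by parts, Theorem 1 also gives convergence of $\int h\,d\widehat A$ uniformly over functions $h$ of bounded size and variation, which is the form used by Li et al. (2022). Their setting corresponds to $q=0$. Even there, Theorem 1 allows unbounded covariates and an incorrect model, and it does not need $A$ to be differentiable.

The proof is in Appendix A.4. After profiling out $\theta$, the NPMLE minimizes a convex function over a random subspace. An exact formula expresses its law as a weighted mixture of laws of minimizers over random circular cones. Each cone problem is an estimating-equation problem with i.i.d. data and $d$ covariates. The weights are asymptotically Gaussian in the aperture of the cone, and this produces the second term of (6).

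We next return to the true parameter. Write $(\widehat\theta^{[k]},\widehat\gamma^{[k]})$ for the estimate (5) in the coordinates above, and $\mathbb G_n$ for the empirical process.

**Theorem 2.** *Assume Conditions 1–3 with $q\to\infty$, and suppose that the model holds.*

*(a) If $p=o(n^{1-1/(2k+2)})$, then, with $w_n$ as in Theorem 1,*

$$n^{1/2}(\widehat\theta^{[k]}-\theta_0)=-J_0^{-1}\mathbb G_n(\phi_1,\phi_2)+o_p(1),\qquad n^{1/2}w_n^T\widehat\gamma^{[k]}=\frac{\mathbb G_n(w_n^TX\psi)}{E\psi'}+o_p(1), \tag{7}$$

*where the right sides are evaluated at $\kappa=0$. The influence functions in (7) are the semiparametrically efficient ones.*

*(b) Let $G$ be normal, logistic or extreme value, and let $\kappa<\kappa^*$. Then $\vartheta_1\ne0$. If $p/n^{1/2}\to c<\infty$, the limit of $n^{1/2}(\widehat\theta-\theta_0)$ is the efficient Gaussian process shifted by $c\vartheta_1$. If $p/n^{1/2}\to\infty$, then $n^{1/2}\|\widehat\theta-\theta_0\|\to\infty$ in probability.*

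The proof is in Appendix A.5. It shows that the expansions (7) hold even when the model does not. One extra fit extends the range of efficient estimation from $p=o(n^{1/2})$ to $p=o(n^{3/4})$, and two extend it to $p=o(n^{5/6})$.

## 3 Example

Suppose the recorded covariates are $(W,\widetilde X)$. Let $W$ have a fixed bounded distribution with non-singular covariance, and let $\widetilde X\mid W\sim N(\Gamma W,\Sigma)$ with $\Sigma$ non-singular. Suppose the model holds with a fixed $A$ and coefficients $(\beta_W,\beta_X)$, where $\beta_W+\Gamma^T\beta_X$ and $\varsigma^2=\beta_X^T\Sigma\beta_X>0$ do not depend on $n$.

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $\Sigma^{1/2}\beta_X$. Conditions 2 and 3 hold with

$$S=\beta_X^T(\widetilde X-\Gamma W)/\varsigma,\qquad V=(W,S),\qquad X=O^T\Sigma^{-1/2}(\widetilde X-\Gamma W).$$

Every entry of $\beta_X$ may be non-zero, and neither $\Gamma$ nor $\Sigma$ is needed to compute (5). Since

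$$\widehat\beta_X=(\widehat b_S/\varsigma)\beta_X+\Sigma^{-1/2}O\widehat\gamma,$$

the theorems describe $\widehat A$ jointly with any fixed number of the original coefficients.

The simulation design of Li et al. (2022) has this form, with $W$ Bernoulli, one normal covariate and $\varsigma=1/2$. Spreading the effect of that covariate over any number of normal covariates leaves the law of $(Y,V)$ unchanged. With their bounds $[e^{-2},e^2]$, about 13% of outcomes are censored. Because $\kappa^*\ge\pi_0$, Theorem 1 then applies at least up to $p/n\approx0.87$.

## 4 Discussion

The estimated transformation in a CPM keeps its root-$n$ Gaussian fluctuations for every ratio $p/n$ below the existence threshold. Dimension first affects the centering, at $p\asymp n^{1/2}$. It leaves the limiting covariance unchanged as long as $p=o(n)$, which is why extrapolation costs nothing asymptotically.

The results have limitations. The proof uses the Gaussian distribution of the high-dimensional block in an essential way. Condition 1 covers the three links named by Li et al. (2022), but their condition also admits some densities that are less smooth or not log-concave. Their consistency statement is almost sure, whereas ours is in probability. We keep their fixed censoring bounds and do not treat variance estimation. The weights in (5) grow with $k$, the extrapolated transformation need not be monotone in finite samples, and we have not assessed either effect numerically.

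## 5 Appendix

### A.1 Preliminaries

For $x_1<x_2$ put $g_j=g(x_j)/\{G(x_2)-G(x_1)\}$. Then $\bar\rho=g_1-g_2$ is the mean of $\rho_0'$ under $g$ restricted to $(x_1,x_2)$. The second differential of $-\log\{G(x_2)-G(x_1)\}$ is

$$g_1g_2(dx_2-dx_1)^2+g_2\{\rho_0'(x_2)-\bar\rho\}dx_2^2+g_1\{\bar\rho-\rho_0'(x_1)\}dx_1^2, \tag{A.1}$$

which is positive definite. This is a strict form of the concavity result of Pratt (1981).

Similarly, $\rho_+''=\rho_+'(\rho_+'-\rho_0')>0$. Bounding $1-G(x)$ below by $\int_x^{x+1}g$ gives $\rho_+'(x)\le1+\sup_{[x,x+1]}|\rho_0'|$. Hence all derivatives of $\rho_+$ grow at most exponentially. The same statements hold for $\rho_-$ by reflection.

For an uncensored observation put

$$R(x,\delta)=-\log\int_0^1g(x-s\delta)\,ds,$$

so that $-\log\{G(x)-G(x-\delta)\}=R(x,\delta)-\log\delta$. For a censored observation put $R(x,\delta)=\rho_\Delta(x)$. Define

$$R_\lambda(x,\delta)=\min_r\{R(r,\delta)+(x-r)^2/(2\lambda)\},\qquad R_0=R.$$

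Then $\partial_xR_\lambda(x,0)=\psi_{\Delta,\lambda}(x)$, and implicit differentiation gives

$$1/\psi'=\lambda+1/\rho_\Delta''(x-\lambda\psi),\qquad \partial_\lambda\psi=-\psi\psi'. \tag{A.2}$$

Derivatives of $R$ are polynomials in weighted averages of polynomials in $s$ and the derivatives of $\rho_0$ on $[x-\delta,x]$. The minimizing $r$ satisfies $|r|\le|x|+\lambda|\partial_xR(0,\delta)|$, and differentiating it introduces only the denominator $1+\lambda\partial_x^2R\ge1$. Thus every derivative of $R_\lambda$ in $(x,\delta,\lambda)$ grows at most exponentially in $x$, uniformly for bounded $\delta,\lambda\ge0$.

On bounded parameter sets, all derivatives used below are therefore bounded by

$$\mathcal E=C\exp\{C(|V|+|\zeta|)\}.$$

By Condition 3, $E(\mathcal E\mid T)$ is bounded, so $D$ is Lipschitz under the true law. Also $\mathcal E$ has all moments, so $\max_{i\le n}\mathcal E_i=o_p(n^{1/4})$.

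Finally, suppose $E\xi=0$, $E\xi V=0$, and $\chi=(h,c)$ with $h$ Lipschitz. Fubini's theorem gives

$$E\xi e_\chi=\int_0^1h'(s)\,E\{\xi I(T\ge s)\}\,ds. \tag{A.3}$$

### A.2 Proof of Proposition 1

*Existence.* We adapt the Hilbert-space program of Koriyama and Bellec (2025) to include a transformation. For $0<\kappa<\kappa^*$, minimize

$$M(\theta,f)=E\rho_\Delta(e_\theta-f)-\pi_0\int_0^1\log a'(s)\,ds$$

over non-decreasing $a$, $b\in\mathbb R^d$, and square-integrable functions $f$ of $(Y,V,\zeta)$ satisfying $(1-\kappa)^{1/2}\|f\|_2\le Ef\zeta$. For $\kappa=0$ fix $f=0$.

By convexity, $\rho_\Delta(x)\ge c\,\mathrm{dist}(x,K_\Delta)-C$ for some $c>0$. By Jensen's inequality, $\int\log a'\le\log\{a(1)-a(0)\}$.

Suppose $|a(0)|+|a(1)|+|b|+\|f\|_2$ diverges along a minimizing sequence. Divide by this quantity and take a subsequential limit $(h,c,f)$, pointwise in the first component and weakly in the last. The limit satisfies the constraint, and the two bounds give $e_{(h,c)}-f\in K_\Delta$ almost surely. There are two cases.

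- If $f\ne0$, a positive multiple of $f$ is within $\kappa^{1/2}$ of $\zeta$ in $L^2$. This contradicts $\kappa<\kappa^*$.
- If $f=0$, the constraint makes the convergence of the last component strong, so $|h(0)|+|h(1)|+|c|=1$. But Condition 3 gives $c=0$ and $h=0$ on $(0,1)$, while $h(0)\ge0\ge h(1)$. Monotonicity forces $h=0$, again a contradiction.

Minimizing sequences are thus bounded. The first term of $M$ is convex and lower semicontinuous in $e_\theta-f\in L^2$, hence weakly lower semicontinuous. The second is a multiple of the relative entropy of Lebesgue measure with respect to $da$, which is weakly lower semicontinuous in $da$. So a minimizer $(\theta,f)$ exists.

Let $\kappa>0$. Then $f\ne0$. Otherwise, for small $\varepsilon>0$, the feasible direction $\zeta+\varepsilon\,\mathrm{sign}\,\rho_\Delta'(e_\theta)$ would decrease $M$. Since $\zeta$ is strictly feasible, the constraint has a Lagrange multiplier $\ell\ge0$. We have $\ell>0$, because subtracting $I(\Delta=-)$ from $f$ decreases $M$. Hence the constraint is active.

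Put $\sigma=\|f\|_2/(1-\kappa)^{1/2}$ and $\lambda=\sigma/\ell$. In the Lagrangian, bound $\|\tilde f\|_2$ by $(\|\tilde f\|_2^2+\|f\|_2^2)/(2\|f\|_2)$, with equality at $\tilde f=f$. It follows that $(\theta,f)$ minimizes

$$M(\tilde\theta,\tilde f)+\|\tilde f-\sigma\zeta\|_2^2/(2\lambda).$$

Therefore $f=\sigma\zeta+\lambda\psi$. The identities $\|f\|_2^2=\sigma^2(1-\kappa)=\sigma Ef\zeta$ become $\lambda^2E\psi^2=\kappa\sigma^2$ and $\lambda E\psi\zeta=-\kappa\sigma$. With $\nu=1/\|\psi\|_2$, these say $\lambda=\eta\sigma\nu$ and $\Psi_3=\Psi_4=0$. For $\kappa=0$ the same equations hold with $\sigma=\lambda=0$.

In either case $\theta$ minimizes $ER_\lambda(e_\theta-\sigma\zeta,0)-\pi_0\int\log a'$. Shifting $a$ and $b$ gives $E\psi=0$ and $E\psi V=0$. Replacing $da$ by $(1+\varepsilon\varphi)da$, for bounded $\varphi$, gives $D\,da=\pi_0\,ds$. Thus $D>0$ almost everywhere and $1/D$ is integrable. As in Li et al. (2022), a Lipschitz function with these properties cannot vanish. Hence $\inf D>0$ and $\Psi=0$.

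*Uniqueness.* For two solutions put $f_j=\sigma_j(\zeta+\eta\nu_j\psi_j)$ and $r_j=e_{\theta_j}-f_j$, so that $\psi_j=\rho_\Delta'(r_j)$. The equations $\Psi_3=\Psi_4=0$ and the Cauchy–Schwarz inequality give $E\psi_jf_j=0$, $E\psi_1f_2\le0$ and $E\psi_2f_1\le0$. By (A.3),

$$E(\psi_1-\psi_2)(r_1-r_2)\le\pi_0\int(1/a_1'-1/a_2')(a_1'-a_2')\le0.$$

Strict convexity gives $r_1=r_2$, so $\psi_1=\psi_2$ and $\nu_1=\nu_2$. Then $0=E\zeta(r_1-r_2)=(\sigma_2-\sigma_1)(1-\kappa)$. Consequently $e_{\theta_1}=e_{\theta_2}$, and Condition 3 gives $\theta_1=\theta_2$.

*Invertibility.* Each of $J$ and $J_0$ differs from the identity by a bounded map into Lipschitz functions and finite-dimensional vectors. That map is compact, so it suffices to prove injectivity.

Let $(\chi,\dot\sigma,\dot\nu)$ lie in the kernel of $J$, with $\chi=(h,c)$. By (A.2), the induced change in $\psi$ is $\dot\psi=\psi'(e_\chi-\dot\sigma\zeta-\dot\lambda\psi)$. The first two linearized equations give

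$$E\dot\psi=0,\qquad E\dot\psi V=0,\qquad h'(s)=-\pi_0E\{\dot\psi I(T\ge s)\}/D(s)^2.$$

So $E\dot\psi e_\chi\le0$ by (A.3). With $m=\nu E\psi\dot\psi$, the last two equations give

$$\dot\nu=-\nu^2m,\qquad E\dot\psi\zeta=-\eta m,\qquad \dot\lambda=\eta\nu\dot\sigma-\lambda\nu m.$$

It follows that

$$E(\dot\psi^2/\psi')=E\dot\psi e_\chi+\lambda m^2\le\lambda E\dot\psi^2.$$

Since $1/\psi'>\lambda$, we get $\dot\psi=0$, that is, $e_\chi=\dot\sigma(\zeta+\eta\nu\psi)$. Multiplying by $\zeta$ and taking expectations gives $\dot\sigma(1-\kappa)=0$. Hence $\dot\sigma=\dot\nu=0$ and $\chi=0$. For $J_0$, take $\dot\sigma=\dot\lambda=0$; the inequality $E\dot\psi e_\chi\le0$ then gives $\chi=0$ directly.

*Continuity and part (b).* Extend $\psi_{\Delta,\lambda}$ to $\lambda<0$ by its Taylor polynomial in $\lambda$ of a high fixed order. By A.1, $\Psi$ then has as many continuous derivatives as desired. The implicit function theorem gives an equally smooth branch of zeros near each $\eta\in[0,\sqrt{\kappa^*})$. On this branch $\nu\sigma E\psi'=\eta$, so $\sigma\ge0$ when $\eta\ge0$. By uniqueness the branch consists of the solutions already found.

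Changing the signs of $\eta$, $\sigma$ and $\zeta$ preserves the equations. Thus $\theta$ is an even function of $\eta$ near zero, and Taylor's theorem proves (b).

If the model holds, then $A=a\circ T$ with $a'(s)=\pi_0/Eg\{a(s)-b^TV\}$. At $\sigma=\lambda=0$, direct integration gives

$$E(\psi\mid V)=0,\qquad E\{\psi I(T\ge s)\mid V\}=g\{a(s)-b^TV\},\quad s>0. \tag{A.4}$$

So the true parameter is the solution at $\kappa=0$.

*Part (c).* The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^n$ is $n-E\,\mathrm{dist}^2(\boldsymbol\zeta,\mathcal C)$, where $\boldsymbol\zeta\sim N(0,I_n)$. We use Theorem I of Amelunxen et al. (2014): if this dimension plus $q$ is at least $n+\{8n\log(4/\varepsilon)\}^{1/2}$, a uniformly random $q$-dimensional subspace meets $\mathcal C$ non-trivially with probability at least $1-\varepsilon$.

Choose $\chi=(h,c)$, with $h$ non-decreasing, such that $E\,\mathrm{dist}^2(e_\chi-\zeta,K_\Delta)<\kappa$. Let

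$$\mathcal C=\{f\in\mathbb R^n:\ \text{for some }r\ge0,\ re_{\chi,i}-f_i\in K_{\Delta_i}\text{ for all }i\}.$$

By the law of large numbers and the quoted theorem, with probability tending to one $(X_i^T\gamma)_i\in\mathcal C$ for some $\gamma\ne0$. Move $\beta$ in the direction $(rc,\gamma)$, move $A(L)$ at rate $rh(0)$, and move each uncensored $A(Y_i)$ at rate $rh(T_i)$. No factor of (2) decreases, whatever the starting point. With probability tending to one the design, including a constant column, has full rank and the log-likelihood is strictly concave by (A.1). It then has no maximizer. ∎

### A.3 An Exact Formula for Minimizers over Random Subspaces

Let $F:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, with gradient $u=u(f)$ and Hessian $H=H(f)$. Suppose $q\ge2$ and the kernel of $H(f)$ is a fixed subspace of dimension at most $n-q$. Put

$$\mathcal S=\{f:u\ne0,\ f^THf>0,\ f^Tu=0\}.$$

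For $f\in\mathcal S$, let $\Pi$ be the orthogonal projection onto $u^\perp$, and define

$$\widetilde H=H-\frac{Hff^TH}{f^THf},\qquad B=\Pi\widetilde H\Pi,\qquad Q(f,\lambda)=\frac{\lambda^{q-1}\mathsf e_{q-1}(B)}{\det(I+\lambda B)}.$$

Here $\mathsf e_j$ is the $j$th elementary symmetric function of the eigenvalues. Thus $Q$ is the probability of exactly $q-1$ successes in independent trials whose success probabilities are the eigenvalues of $I-(I+\lambda B)^{-1}$.

Given $\boldsymbol\zeta\in\mathbb R^n$ and $\tau\in(0,1)$, call $f\in\mathcal S$ a *cone point* if, for some $\sigma,\lambda>0$,

$$f+\lambda u=\sigma\boldsymbol\zeta,\qquad \lambda^2|u|^2=\tau\sigma^2|\boldsymbol\zeta|^2. \tag{A.5}$$

These are the optimality conditions for minimizing $F$ over the circular cone with axis $\boldsymbol\zeta$ and half-angle $\arcsin\tau^{1/2}$. That problem is a form of the auxiliary problem of Gordon (1988) and Thrampoulidis et al. (2018). Their comparison is an inequality. We need an equality, and obtain it by a Kac–Rice calculation (see Azaïs and Wschebor, 2009).

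**Lemma 1.** *For each $(\boldsymbol\zeta,\tau)$ there is at most one cone point $f_\tau$; denote its multiplier by $\lambda_\tau$. Let $\mathbf X$ be an $n\times q$ standard Gaussian matrix. Almost surely $F(\mathbf X\gamma)$ has at most one minimizer $\widehat\gamma$. With $\widehat f=\mathbf X\widehat\gamma$, $\boldsymbol\zeta\sim N(0,I_n)$ and measurable $\Phi\ge0$,*

$$E\{\Phi(\widehat f);\ \widehat f\text{ exists and lies in }\mathcal S\}=n\int_0^1E\{\Phi(f_\tau)Q(f_\tau,\lambda_\tau);\ f_\tau\text{ exists}\}\,d\tau. \tag{A.6}$$

*Given the value of $\widehat f\in\mathcal S$, the ratio $|\widehat f|^2/|\widehat\gamma|^2$ has the $\chi^2_{n-q+1}$ distribution, and the direction of $\widehat\gamma$ is uniform and independent of this ratio.*

*Proof.* For two cone points, (A.5) and the Cauchy–Schwarz inequality give $u_1^Tf_2\ge0$ and $u_2^Tf_1\ge0$. Hence $(u_1-u_2)^T(f_1-f_2)\le0$. By convexity, $F$ is affine between the points and $u_1=u_2$. Then (A.5) makes the points proportional, and $f_1^THf_1>0$ makes them equal.

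The function $f^Tu$ has gradient $u+Hf$, which does not vanish on $\mathcal S$. Let $\mu$ be surface measure on $\mathcal S$ divided by $|u+Hf|$. We show that both sides of (A.6) equal the integral of $\Phi$ against

$$\pi^{-n/2}\,\Gamma\Big(\frac{q+1}2\Big)\Gamma\Big(\frac{n-q+1}2\Big)\frac{(f^THf)\,\mathsf e_{q-1}(B)}{|f|^{n-q+1}|u|^{q-1}}\,\mu(df). \tag{A.7}$$

*The left side.* Almost surely $\mathbf X^TH\mathbf X$ is positive definite everywhere, so $\gamma\mapsto\mathbf X^Tu(\mathbf X\gamma)$ is a diffeomorphism onto an open set. Let $\delta_\varepsilon$ be the $N(0,\varepsilon^2I_q)$ density. Let $\Phi(f,r)$ be continuous, with compact support in $\{u\ne0,f^THf>0\}\times(0,\infty)$. By a change of variables,

$$\int\delta_\varepsilon(\mathbf X^Tu)\det(\mathbf X^TH\mathbf X)\,\Phi(\mathbf X\gamma,|\gamma|)\,d\gamma$$

is bounded by $\sup|\Phi|$. As $\varepsilon\to0$ it tends to $\Phi(\widehat f,|\widehat\gamma|)$, or to zero if there is no minimizer.

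Take expectations under the integral. For $|\gamma|=r$, rotate $\gamma$ to the first axis and write $\mathbf X=(f/r,\mathbf X_1)$, where $f\sim N(0,r^2I_n)$. Then

$$\mathbf X^Tu=(f^Tu/r,\ \mathbf X_1^Tu),\qquad \det(\mathbf X^TH\mathbf X)=r^{-2}(f^THf)\det(\mathbf X_1^T\widetilde H\mathbf X_1).$$

Given $f$, the density of $\mathbf X_1^Tu$ at zero is $(2\pi|u|^2)^{-(q-1)/2}$. Given also $\mathbf X_1^Tu=0$, the last determinant has mean $(q-1)!\,\mathsf e_{q-1}(B)$ by the Cauchy–Binet formula. Letting $\varepsilon\to0$ and using the coarea formula, $(\widehat f,|\widehat\gamma|)$ has density

$$\frac{2\pi^{q/2}(q-1)!}{\Gamma(q/2)(2\pi)^{(n+q-1)/2}}\ r^{q-n-2}e^{-|f|^2/(2r^2)}\ \frac{(f^THf)\,\mathsf e_{q-1}(B)}{|u|^{q-1}}$$

with respect to $\mu(df)\,dr$. This gives the stated chi-square law, and rotation invariance gives the law of the direction. Integrating over $r$ and using the duplication formula for $\Gamma(q)$ gives (A.7).

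*The right side.* Consider the map

$$(f,\log\sigma,\log\lambda)\longmapsto(\boldsymbol\zeta,y,z),\qquad \boldsymbol\zeta=\frac{f+\lambda u}\sigma,\quad y=f^Tu,\quad z=|\boldsymbol\zeta|^2-\frac{|f|^2}{\sigma^2}.$$

On $\mathcal S\times\mathbb R^2$ we have $y=0$ and $z=\tau|\boldsymbol\zeta|^2$, and the map is injective there by uniqueness of cone points. Put $M=I+\lambda H$ and

$$c_1=f^T(I-M^{-1})f,\qquad c_2=\lambda^2u^TM^{-1}u,\qquad c_3=\lambda f^TM^{-1}u.$$

Replacing $f$ by $\boldsymbol\zeta$ has Jacobian $\sigma^{-n}\det M$. At fixed $\boldsymbol\zeta$ we have $M\,df=(f+\lambda u)\,d\log\sigma-\lambda u\,d\log\lambda$. On $\mathcal S$ this gives

$$\lambda\,dy=(c_1+c_2)\,d\log\sigma-(c_2-c_3)\,d\log\lambda,\qquad \tfrac12\sigma^2dz=(c_1-c_3)\,d\log\sigma+c_3\,d\log\lambda.$$

The full Jacobian is therefore $2\lambda^{-1}\sigma^{-n-2}(c_1c_2+c_3^2)\det M$.

To simplify it, compute in two ways the determinant of $M-ff^T/|f|^2$ compressed to $u^\perp$. The compression of $M$ has determinant $(u^TM^{-1}u/|u|^2)\det M$ and inverse $M^{-1}-M^{-1}uu^TM^{-1}/(u^TM^{-1}u)$. The rank-one determinant formula gives the left side below, and a Schur complement along $f$ gives the right side:

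$$\frac{(c_1c_2+c_3^2)\det M}{\lambda^2|u|^2|f|^2}=\frac{\lambda f^THf}{|f|^2}\det(I+\lambda B).$$

The Jacobian is thus positive. Since $y$ is the function used to define $\mu$, we obtain

$$Q\,d\boldsymbol\zeta\,dz=2\sigma^{-n-2}\lambda^{q+1}|u|^2(f^THf)\,\mathsf e_{q-1}(B)\ \mu(df)\,d\log\sigma\,d\log\lambda.$$

Multiply by the Gaussian density $(2\pi)^{-n/2}\exp\{-(|f|^2+\lambda^2|u|^2)/(2\sigma^2)\}$. Integrating first over $\lambda$ and then over $\sigma$ gives (A.7).

Finally, $dz=|\boldsymbol\zeta|^2d\tau$. The pair $(f_\tau,\lambda_\tau)$ depends only on the direction of $\boldsymbol\zeta$, so $|\boldsymbol\zeta|^2$ can be replaced by its mean $n$. This proves (A.6). ∎

### A.4 Proof of Theorem 1

The proof has four steps. We (I) expand an auxiliary estimate based on i.i.d. data, (II) use it to construct cone points, (III) evaluate their weights, and (IV) show that these points account for all the probability in (A.6).

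A subscript $n$ denotes the solution at $q/n$. Let $\mathbb P_n$ be the empirical law of $(Y_i,V_i,\zeta_i)$, where the $\zeta_i$ are independent standard normal variables. Let $\mathcal L(\theta,f)$ be minus the logarithm of (2) with $\beta^TZ_i$ replaced by $b^TV_i+f_i$. We work on the event that all three values of $\Delta$ occur and the matrix $(\mathbf 1,\mathbf V)$ with rows $(1,V_i^T)$ has full rank. Its probability tends to one.

**Proof of (I).** Fix $K$. All statements in this step are uniform over $(\sigma,\nu,\eta)$ within $Kn^{-1/2}$ of $(\sigma_n,\nu_n,\eta_n)$, with $\sigma,\eta\ge0$. Consider minimizing

$$\mathcal L(\theta,f)+|f-\sigma\boldsymbol\zeta|^2/(2\lambda), \tag{A.8}$$

with $f=\sigma\boldsymbol\zeta$ if $\lambda=0$. By (A.1) the Hessian is positive definite, so a minimizer is unique. Eliminating $f$ leaves the convex function

$$\mathcal M(\theta)=\sum_iR_\lambda(e_{\theta,i}-\sigma\zeta_i,\delta_i)-\sum_{\Delta_i=0}\log\delta_i,$$

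where $\delta_i$ is the jump of $a$ at $T_i$.

Let $\bar a$ start at $a_n(0)$ and have jumps $\bar\delta_i=1/\{nD_n(T_i)\}$ at the uncensored $T_i$. Then

$$n^{1/2}(\bar a-a_n)(t)=\mathbb G_n\{I(\Delta=0,T\le t)/D_n(T)\}, \tag{A.9}$$

which converges weakly to a process with continuous paths. Put $\bar\theta=(\bar a,b_n)$ and $\theta=\bar\theta+n^{-1/2}\chi$, where $\chi=(h,c)$ and $h$ has jumps $h_i$. Define

$$\|\chi\|_1=|h(0)|+\sum|h_i|+|c|,\qquad y_i=\delta_i/\bar\delta_i-1=n^{1/2}h_iD_n(T_i).$$

On the ball $\|\chi\|_1\le K_1$, replacing $\delta_i$ by $\bar\delta_i$ inside $R_\lambda$ changes $\mathcal M$ by at most $K_1n^{-1/2}\max\mathcal E_i=o_p(1)$. Taylor expansion in the first argument then gives

$$\mathcal M(\theta)-\mathcal M(\bar\theta)\ge n^{1/2}\mathbb P_n\psi_ne_\chi+\tfrac12\mathbb P_n\psi_n'e_\chi^2-\sum\log(1+y_i)-O_p(1)\|\chi\|_1-o_p(1),$$

where the $O_p(1)$ term does not depend on $K_1$.

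We have $E\psi_n=0$, $E\psi_nV=0$ and $\sup_s|\mathbb G_n\psi_nI(T\ge s)|=O_p(1)$. Hence the first term on the right equals $\sum y_i+O_p(1)\|\chi\|_1$. Now $y-\log(1+y)\ge|y|-\log(1+|y|)$, and the latter is convex and increasing in $|y|$. Jensen's inequality therefore bounds $\sum\{y_i-\log(1+y_i)\}$ below by a positive multiple of $(\sum|h_i|)^2$, for large $n$. Also $|h(T)-h(0)|\le\sum|h_i|$, and $\mathbb P_n\psi_n'\{h(0)-c^TV\}^2$ converges to a positive definite form in $(h(0),c)$. So, for some $c_0>0$,

$$\mathcal M(\theta)-\mathcal M(\bar\theta)\ge c_0\|\chi\|_1^2-O_p(1)\|\chi\|_1-o_p(1).$$

Take $K_1$ large and use convexity, noting that $\mathcal M\to\infty$ as any $\delta_i\downarrow0$. With probability tending to one a minimizer $\tilde\theta$ exists, and its $\chi$ satisfies $\|\chi\|_1=O_p(1)$.

By (A.9), $n^{1/2}(\tilde a-a_n)$ can be approximated uniformly, to any accuracy and with probability as near one as desired, by functions whose size and variation are bounded by a constant. These functions form a Glivenko–Cantelli class. So do their products with $I(T\ge s)$ and a fixed integrable function.

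Expand the summands in the empirical version of (3) to first order about the solution at $q/n$. The remainders are $O_p(n^{-1})\mathcal E_i$, and the Glivenko–Cantelli property replaces empirical means by expectations in the first-order terms.

In particular, let $\widetilde D$ be the empirical version of $D$ at $\tilde\theta$. Up to $o_p(1)$, the process $n^{1/2}(\widetilde D-D_n)$ is the sum of $\mathbb G_n\psi_nI(T\ge s,T>0)$ and a function of $O_p(1)$ Lipschitz norm. It is thus asymptotically equicontinuous. By the same approximation argument, its integral against $D_n^{-2}\,\mathbb P_n(\Delta=0,T\in ds)$ may be replaced by its integral against $D_n^{-2}\pi_0\,ds$. We obtain

$$n^{1/2}\Psi(\tilde\theta,\sigma,\nu,\eta;\mathbb P_n)=\mathbb G_n\phi+n^{1/2}J(\tilde\theta-\theta_n,\sigma-\sigma_n,\nu-\nu_n)+n^{1/2}(\eta-\eta_n)\Psi_\eta+o_p(1). \tag{A.10}$$

Here quantities at $q/n$ have been replaced by their limits at $\kappa$. This uses Proposition 1(a) and the maximal inequality for a square-integrable function times indicators of intervals (van der Vaart and Wellner, 1996, Section 2.14).

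By Stein's identity, $E\phi_5=0$ at every parameter value. The same expansion therefore has no drift term for $\phi_5$:

$$n^{1/2}\mathbb P_n\phi_5(\tilde\theta,\sigma,\nu,\eta)=\mathbb G_n\phi_5+o_p(1). \tag{A.11}$$

Let $\tilde\psi_i$ and $\tilde\psi_i'$ be the first two $x$-derivatives of $R_\lambda$ at $(e_{\tilde\theta,i}-\sigma\zeta_i,\tilde\delta_i)$. The score equations of $\mathcal M$ are

$$\sum_i\tilde\psi_i=0,\qquad \sum_i\tilde\psi_iV_i=0,\qquad 1/\tilde\delta_i=\sum_{T_j\ge T_i}\tilde\psi_j+(\partial_\delta R_\lambda)_i.$$

Since $\sum\tilde\delta_i=O_p(1)$, setting the second argument of $R_\lambda$ to zero changes these sums by $O_p(\max\mathcal E_i)=o_p(n^{1/2})$. The same holds for the sums of $\tilde\psi_i\zeta_i$, $\tilde\psi_i^2$ and $\tilde\psi_i'$. Thus $1/(n\tilde\delta_i)=\widetilde D(T_i)+o_p(n^{-1/2})$ uniformly in $i$. Consequently

$$\max_i\tilde\delta_i=O_p(n^{-1}),\qquad (\Psi_1,\Psi_2)(\tilde\theta,\sigma,\nu,\eta;\mathbb P_n)=o_p(n^{-1/2}). \tag{A.12}$$

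At $\kappa=0$ the derivatives of $(\Psi_1,\Psi_2)$ in $\sigma,\nu,\eta$ vanish, because $\lambda=\eta\sigma\nu$ and $\zeta$ is independent of $(Y,V)$. In that case

$$n^{1/2}(\tilde\theta-\theta_n)=-J_0^{-1}\mathbb G_n(\phi_1,\phi_2)+o_p(1), \tag{A.13}$$

and the $\theta$-component of (6) is $-J_0^{-1}\mathbb G(\phi_1,\phi_2)$. If $q=0$, taking $\sigma=\eta=0$ makes $\tilde\theta$ the NPMLE, and the theorem follows. From now on $q\to\infty$.

**Proof of (II).** Put $F(f)=\inf_\theta\mathcal L(\theta,f)$. The sections of a closed convex function have the same recession directions. So if this infimum is attained, necessarily uniquely, for one $f$, it is attained for all $f$. This event depends only on the $(Y_i,V_i)$, and by (I) its probability tends to one.

On this event $F$ is smooth, by the implicit function theorem. By (A.1), the kernel of its Hessian is the column space of $(\mathbf 1,\mathbf V)$. Lemma 1 therefore applies conditionally on the $(Y_i,V_i)$. Its $\widehat\gamma$ is the NPMLE of $\gamma$, and $\widehat\theta$ is the minimizer of $\mathcal L(\cdot,\widehat f)$.

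Fix $t\in\mathbb R$ and put $\eta=\eta_n+tn^{-1/2}$. By (4), both $n^{1/2}\eta_n$ and $n^{1/2}\sigma_n$ are of order $q^{1/2}$. Hence $\eta$, $\sigma$ and $\lambda$ are eventually positive throughout the neighborhood in (I), and $\tilde\theta$ is continuous there by the implicit function theorem. We choose $(\sigma,\nu)$ to solve

$$\nu\sum\tilde\psi_i\zeta_i+\eta|\boldsymbol\zeta|^2=0,\qquad \nu^2\sum\tilde\psi_i^2-|\boldsymbol\zeta|^2=0. \tag{A.14}$$

Write $x=n^{1/2}(\sigma-\sigma_n,\nu-\nu_n)$ and eliminate $\tilde\theta$ from (A.10) using (A.12). The left sides of (A.14), divided by $n^{1/2}$, equal $J_1x+z_n+o_p(1)$ uniformly on bounded sets. Here $z_n=O_p(1)$ does not depend on $x$, and $J_1$ is the Schur complement of $J_0$ in $J$, which is invertible. Brouwer's theorem gives a solution with $x=O_p(1)$, with probability tending to one. At this solution,

$$n^{1/2}(\tilde\theta-\theta_n,\sigma-\sigma_n,\nu-\nu_n)=-J^{-1}(\mathbb G_n\phi+t\Psi_\eta)+o_p(1). \tag{A.15}$$

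The corresponding minimizer of (A.8) has $f^t=\sigma\boldsymbol\zeta+\lambda\tilde{\boldsymbol\psi}$ and $\nabla F(f^t)=-\tilde{\boldsymbol\psi}\ne0$. Equations (A.14) give $(f^t)^T\nabla F(f^t)=0$ and (A.5) with $\tau=\eta^2$. The squared cosine between $f^t$ and $\boldsymbol\zeta$ is $1-\eta^2$, which is bounded away from zero. The projection of $\boldsymbol\zeta$ onto the column space of $(\mathbf 1,\mathbf V)$ has norm $O_p(1)$, so with probability tending to one $f^t$ is outside that space. Thus $f^t$ is the cone point for $\tau=\eta^2$. Moreover,

$$|f^t|^2/q=\sigma^2(1-\eta^2)|\boldsymbol\zeta|^2/q\to\omega^2(1-\kappa)\quad\text{in probability}. \tag{A.16}$$

**Proof of (III).** We need the mean and variance of the Bernoulli sum that defines $Q(f^t,\lambda)$. The matrices $B$ and $H$ differ by rank at most three. Thus $(I+\lambda B)^{-1}$ and $(I+\lambda H)^{-1}$ differ by at most three in trace norm.

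The matrix $I-(I+\lambda H)^{-1}$ is $\lambda$ times the Hessian of the minimum value of (A.8), viewed as a function of the vector $\sigma\boldsymbol\zeta$. Computing that Hessian from $\mathcal M$ gives

$$I-(I+\lambda H)^{-1}=\lambda\,\mathrm{diag}(\tilde\psi_i')-\lambda\,\mathsf C\mathsf K^{-1}\mathsf C^T.$$

Here $\mathsf K$ is the Hessian of $\mathcal M$ in the coordinates $\chi$, and row $i$ of $\mathsf C$ is the gradient of $\tilde\psi_i$ in these coordinates. We have $|\mathsf C_i\chi|\le n^{-1/2}\mathcal E_i\|\chi\|_1$. By (A.12), the Cauchy–Schwarz inequality and the positive definiteness used in (I),

$$\chi^T\mathsf K\chi=\sum\frac{h_i^2}{n\tilde\delta_i^2}+\frac1n\sum\tilde\psi_i'e_{\chi,i}^2+o_p(1)\|\chi\|_1^2\ \ge\ \|\chi\|_1^2/O_p(1).$$

Hence $\mathsf C_i\mathsf K^{-1}\mathsf C_i^T\le O_p(n^{-1})\mathcal E_i^2$, and the positive semidefinite matrix $\mathsf C\mathsf K^{-1}\mathsf C^T$ has trace $O_p(1)$.

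Up to $O_p(1)$, the mean $m_n$ and variance $s_n^2$ of the Bernoulli sum are therefore $\sum\lambda\tilde\psi_i'$ and $\sum\lambda\tilde\psi_i'(1-\lambda\tilde\psi_i')$. Since $n\lambda/q\to1/E\psi'$, we have $s_n^2/q\to v$ in probability.

For the mean, use $\lambda=\eta\sigma\nu$ and note that $\mathbb P_n\phi_3=o_p(n^{-1/2})$ at the solution of (A.14). By (A.11),

$$m_n=n\eta^2+n\eta\{\mathbb P_n\phi_5(\tilde\theta,\sigma,\nu,\eta)+o_p(n^{-1/2})\}+O_p(1)=q+q^{1/2}\{2t+\mathbb G_n\phi_5+o_p(1)\}.$$

Let $\varphi$ be the standard normal density. Any sum $S$ of independent Bernoulli variables with mean $m$ and variance $s^2$ satisfies

$$\sup_j\big|sP(S=j)-\varphi\{(j-m)/s\}\big|\le C/s$$

with a universal constant $C$ (Platonov's local limit theorem; see Pitman, 1997). Since $n\,d\tau=2(q^{1/2}+t)\,dt$, the weight in (A.6) per unit of $t$ is

$$2(q^{1/2}+t)\,Q(f^t,\lambda)=\frac2{v^{1/2}}\,\varphi\Big(\frac{2t+\mathbb G_n\phi_5}{v^{1/2}}\Big)+o_p(1). \tag{A.17}$$

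**Proof of (IV).** Let $\mathcal Z_n(f)$ be a measurable function of $f$ and the $(Y_i,V_i)$, with values in a separable metric space. Suppose that, for each fixed $t$,

$$(\mathcal Z_n(f^t),\mathbb G_n\phi_5)\Rightarrow(\mathcal Z^t,\mathbb G\phi_5),$$

where $\mathcal Z^t$ is a measurable function of $(t,\mathbb G)$. Put $t^*=(v^{1/2}N-\mathbb G\phi_5)/2$. For continuous $\Phi$ with $0\le\Phi\le1$, equations (A.6) and (A.17) and Fatou's lemma give

$$\liminf_nE\{\Phi(\mathcal Z_n(\widehat f));\ \widehat f\in\mathcal S\}\ge\int E\Big\{\Phi(\mathcal Z^t)\frac2{v^{1/2}}\varphi\Big(\frac{2t+\mathbb G\phi_5}{v^{1/2}}\Big)\Big\}dt=E\Phi(\mathcal Z^{t^*}).$$

Taking $\Phi=1$ shows that $\widehat f$ exists and lies in $\mathcal S$ with probability tending to one. Applying the inequality to both $\Phi$ and $1-\Phi$ then proves

$$\mathcal Z_n(\widehat f)\Rightarrow\mathcal Z^{t^*}. \tag{A.18}$$

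Apply (A.18) jointly to $n^{1/2}\{\arg\min_\theta\mathcal L(\theta,f)-\theta_n\}$ and $|f|^2/q$, using the Skorokhod topology for the function component. By (A.15) the first limit is the $\theta$-component of (6). It has continuous paths, so the convergence also holds in the uniform norm.

By (A.16), $|\widehat f|^2/q\to\omega^2(1-\kappa)$ in probability. By Lemma 1, we may write

$$n^{1/2}w_n^T\widehat\gamma=\Big(\frac{|\widehat f|^2}q\Big)^{1/2}\Big(\frac n{\chi^2_{n-q+1}}\Big)^{1/2}q^{1/2}w_n^T\mathbf o.$$

Here $\mathbf o$ is uniform on the unit sphere, and it and the chi-square variable are independent of $\widehat f$ and the $(Y_i,V_i)$. This gives the independent $N(0,\omega^2I_r)$ limit. ∎

### A.5 Proof of Theorem 2

**Proof of (a).** First consider the NPMLE for any sequence with $q\to\infty$ and $q/n\to0$. At $\kappa=0$, the functions $\psi$, $\phi_1$ and $\phi_2$ depend only on $(Y,V)$. Applying (A.18) to the remainder in (A.13) gives

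$$n^{1/2}(\widehat\theta-\theta_{q/n})=-J_0^{-1}\mathbb G_n(\phi_1,\phi_2)+o_p(1). \tag{A.19}$$

Let $\boldsymbol\psi$ be the vector of the $\psi_i$ at $\kappa=0$, and put $\bar\gamma=\mathbf X^T\boldsymbol\psi/(nE\psi')$. For a cone point,

$$\frac{\boldsymbol\psi^Tf^t}q=\frac{\sigma\boldsymbol\psi^T\boldsymbol\zeta+\lambda\boldsymbol\psi^T\tilde{\boldsymbol\psi}}q=O_p(q^{-1/2})+\frac{E\psi^2}{E\psi'}+o_p(1).$$

By (A.18), $(n/q)\bar\gamma^T\widehat\gamma\to\omega^2$ in probability. Also $(n/q)|\widehat\gamma|^2\to\omega^2$ by (A.16) and Lemma 1, and $(n/q)|\bar\gamma|^2\to\omega^2$ because $\mathbf X$ is independent of $\boldsymbol\psi$. Hence $|\widehat\gamma-\bar\gamma|^2=o_p(q/n)$. The law of $\widehat\gamma-\bar\gamma$ is rotation invariant, so

$$n^{1/2}w_n^T(\widehat\gamma-\bar\gamma)=o_p(1). \tag{A.20}$$

The $j$th fit in (5) satisfies Condition 2 with $q$ replaced by $q_j=(j+1)p-d$. Apply (A.19) and (A.20) to each fit, padding $w_n$ with zeros. The linear terms are the same for every $j$.

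Since the $(k+1)$th difference of a polynomial $\mathsf p$ of degree at most $k$ vanishes,

$$\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\mathsf p\{(j+1)p/n\}=\mathsf p(0).$$

In particular the weights sum to one. By Proposition 1(b), the weighted sum of the centerings $\theta_{q_j/n}$ is

$$\theta_0+O\{(p/n)^{k+1}\}+O(n^{-1})=\theta_0+o(n^{-1/2}).$$

This proves (7).

For efficiency, consider submodels $\theta_0+\varepsilon\chi$, where $\chi=(h,c)$, $h=h(0)+\int_0^\cdot l\,da$, and $l$ is bounded. Their scores are

$$S_\chi=I(\Delta=0)\,l(T)-\psi e_\chi.$$

Each component of $\phi_2$ is such a score. So is $-\phi_1(t)$, with $h(0)=1$, $l=I_{[0,t]}/D$ and $c=0$.

The operator $J_0-I$ is continuous in $h$ for the $L^1$ norm of the law of $T$, which has an atom at zero. Since $J_0^{-1}=I-J_0^{-1}(J_0-I)$, each coordinate of $-J_0^{-1}(\phi_1,\phi_2)$ is an integral of these scores against a finite signed measure. It therefore lies in the closed tangent space.

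By (A.4), $(\Psi_1,\Psi_2)$ vanishes along every submodel when evaluated under that submodel's law. Differentiation gives $E\{(\phi_1,\phi_2)S_\chi\}=-J_0\chi$. Thus $-J_0^{-1}(\phi_1,\phi_2)$ has covariance $\chi$ with $S_\chi$.

The score for $\gamma$ is $X\psi$. It is orthogonal to every $S_\chi$ and has covariance $E\psi^2I_q=E\psi'I_q$. All these scores are orthogonal to scores for the covariate distribution. Both influence functions in (7) are therefore gradients that lie in the tangent space, so they are efficient.

**Proof of (b).** We first record an auxiliary fact. Suppose $\xi$ is bounded and holomorphic on $|\mathrm{Im}\,x|<1$ and decays exponentially on the real line. If $E\xi(x-b_0^TV)=0$ on a real interval, then $\xi=0$. Indeed, analyticity extends the identity to all real $x$. The characteristic function of $b_0^TV$ is non-zero near the origin, so the Fourier transform of $\xi$ vanishes there. That transform is analytic, and hence vanishes everywhere.

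Suppose $\vartheta_1=0$, so that $\theta_\kappa=\theta_0+O(\kappa^2)$. By (4) and the information identity, $\sigma^2$ and $\lambda$ are both asymptotic to $\kappa/E\psi'$. Taylor expansion gives, uniformly in $s>0$,

$$D_\kappa(s)-D_0(s)=\frac\kappa{E\psi'}\,E\big[\big(\tfrac12\rho_\Delta'''-\rho_\Delta'\rho_\Delta''\big)(e_{\theta_0})\,I(T\ge s)\big]+o(\kappa).$$

On the other hand, $\int_0^t(1/D_\kappa-1/D_0)=O(\kappa^2)$ for every $t$. So the displayed expectation vanishes for all $s\in(0,1)$. Differentiating in $s$ gives $E\xi(x-b_0^TV)=0$ on $(A(L),A(U))$, where

$$\xi=g\big(\tfrac12\rho_0'''-\rho_0'\rho_0''\big)=-\tfrac12\,g\,(g''/g)'.$$

For each of the three links, this $\xi$ satisfies the hypotheses of the auxiliary fact. Hence $g''/g$ is constant, which is impossible for a positive density on the real line. Thus $\vartheta_1\ne0$. When $p/n\to0$, all the claims now follow from (A.19) and Proposition 1(b).

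When $0<\kappa<\kappa^*$, by Theorem 1 it remains to show $\theta_\kappa\ne\theta_0$. Equality would give $D_\kappa=D_0$. The same argument would then apply to

$$\xi(x)=g(x)\{E\psi_{0,\lambda}(x-\sigma\zeta)-\rho_0'(x)\}.$$

This function also satisfies the hypotheses, because Gaussian smoothing of a Lipschitz function is entire and grows at most linearly on horizontal strips. Hence $\rho_0''(x)=E\psi_{0,\lambda}'(x-\sigma\zeta)$ for all $x$. With $m=\sup\rho_0''\in(0,\infty]$, equation (A.2) gives $m\le1/(\lambda+1/m)<m$, a contradiction. ∎
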